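# ANCHORED PLANES: THE GAIN THAT AFFINE ATTENTION BOUNDS CAN GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier can replace a weighted sum of attention probabilities by its exact minimum over the score ranges, or by an affine function of the scores. The affine choice can gain from relationships between scores, but it can also lose to the constant. We determine the worst-case fraction of the available gain that affine bounds can guarantee. The setting has fixed coefficients, score ranges of width at most $w$, and exact minimization over the reachable scores. We construct one affine bound, in $O(K)$ operations for $K$ tokens, that is nowhere below the exact constant and always recovers the fraction $we^{-w}/(e^w-1)$. Exceeding this fraction by any fixed amount requires exponentially many bounds if they are chosen from the coefficients and ranges alone, even when the scores are affine in one scalar input. On convex reachable sets, feedback from propagation raises the optimal fraction to $e^{-w}(1-e^{-w})/w$. For deterministic methods that see a minimizer after each backward pass, $\Theta(w^2/\log w)$ passes are necessary and sufficient to guarantee this fraction for all $K$, as $w\to\infty$.

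## 1 INTRODUCTION

A robustness certificate for a transformer must cover a whole region of inputs. Backward verifiers obtain one by replacing each nonlinear operation with a simpler bound. At an attention row, the quantity to be replaced is a weighted sum of softmax probabilities, and the verifier knows an interval for each score.

Two recent methods make different replacements. Vertex-Softmax returns the exact minimum over the intervals (Rezazadeh & Davoodi, 2026). Threshold-Mass CROWN returns an affine function of the scores (Anonymous, 2026). The affine function can exploit the fact that the scores share an input, but it incurs approximation error. The Threshold-Mass paper writes the net effect as a gain minus two losses, in its Equation (19), and exhibits a case in which the gain is larger. It gives no guarantee that this happens in general.

We ask how much can be guaranteed. The *available gain* is the true minimum over the reachable scores minus the exact constant. The constant recovers none of it, and the Threshold-Mass bound can fall below the constant. Throughout, the coefficients are fixed, each score interval has width at most $w$, and affine bounds are minimized exactly over the reachable scores. The answer involves two fractions:

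$$\rho_{\rm box}(w)=\frac{we^{-w}}{e^w-1},\qquad \rho_{\rm all}(w)=\frac{e^{-w}(1-e^{-w})}{w}.$$

We first introduce the **anchored plane**, an affine bound that touches the objective at its minimizing vertex. It needs no sorting, never falls below the exact constant, and recovers the fraction $\rho_{\rm box}$ on every reachable set (Theorem 3.2). Keeping score dependence therefore need not risk any loss.

We then show that more candidates cannot improve this worst-case guarantee. Any list of bounds chosen from the coefficients and the box must be exponentially long to exceed $\rho_{\rm box}$ by a fixed amount (Theorem 4.1). This holds with one scalar input and exact score ranges, on instances where a suitable affine bound would recover the whole gain.

Finally, we allow the verifier to choose new bounds after seeing where earlier ones were minimized. On convex reachable sets the optimal fraction rises to $\rho_{\rm all}$. We determine, up to constant factors as $w\to\infty$, how many passes a deterministic method needs to guarantee it (Theorem 5.1).

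Table 1: The two optimal worst-case fractions, rounded to three decimals.

| Width $w$ | 0.1 | 0.5 | 1 | 2 | $w\to\infty$ |
|---|---|---|---|---|---|
| $\rho_{\rm box}$: one pass | 0.860 | 0.467 | 0.214 | 0.042 | $\sim we^{-2w}$ |
| $\rho_{\rm all}$: unlimited passes, convex sets | 0.861 | 0.477 | 0.233 | 0.059 | $\sim e^{-w}/w$ |

## 2 RELATED WORK

**Bound propagation and its limits.** CROWN propagates affine bounds backward (Zhang et al., 2018), and α-CROWN improves their slopes over repeated passes (Xu et al., 2021). Salman et al. (2019) identify a barrier for convex relaxations of individual neurons. For elementwise activations, Lyu et al. (2021) show that suitable bounding lines make CROWN at least as tight as interval propagation. Our first result gives such a comparison for weighted softmax and adds an optimal quantitative guarantee.

**Attention bounds.** Wei et al. (2023) and Zhang et al. (2024) bound individual softmax outputs. Threshold-Mass bounds nested groups of outputs in $O(K\log K)$ time. Vertex-Softmax is optimal among constant bounds; Theorem 4.1 is a counterpart for affine bounds built from the same information. Ataei (2026; 2027) proves that conic moment relaxations have additive error of second order in the perturbation radius. Our guarantees are relative, hold at every width, and concern affine bounds. We know of no earlier softmax relaxation proved to recover a positive fraction of the available gain on every reachable set.

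**Optimization tools.** Lemma 3.1 is Dinkelbach's (1967) parametric identity, which also underlies the exact solvers of Rezazadeh & Davoodi (2026) and Ataei (2026). The linear-time computation of the constant follows Hansen et al. (1991). Algorithm 1 combines Frank–Wolfe averaging (Frank & Wolfe, 1956) with a multiplicative update in the style of Cesa-Bianchi et al. (2007). The lower bounds adapt three known ideas: entropy control of conditional marginals (as in Impagliazzo et al., 2014), iteration lower bounds for linear-optimization oracles (Klein & Young, 2015), and extreme-point rounding (Beck & Fiala, 1981).

## 3 ANCHORED PLANES: A BOUND THAT NEVER LOSES TO THE CONSTANT

We first define the guarantee. We then rewrite the objective as a ratio whose numerator has only nonnegative terms, and bound those terms separately.

### 3.1 THE AVAILABLE GAIN

**Problem statement.** A *row* consists of coefficients $c\in\mathbb R^K$ and a box $\mathcal B=[\ell,u]$. Its widths $w_j=u_j-\ell_j$ lie in $[0,w]$, where $w>0$. Put

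$$Z(s)=\sum_j e^{s_j},\qquad p_j(s)=\frac{e^{s_j}}{Z(s)},\qquad F(s)=\sum_jc_jp_j(s),\qquad V=\min_{\mathcal B}F.$$

A *plane* is an affine function $g$ with $g\le F$ on $\mathcal B$. The reachable scores form a nonempty compact set $\mathcal S\subseteq\mathcal B$. The *completed bound* of $g$ and the *available gain* are

$$P(g)=\min_{\mathcal S}g,\qquad \Gamma=\min_{\mathcal S}F-V\ \ge 0.$$

A plane *recovers the fraction* $\rho$ if $P(g)-V\ge\rho\,\Gamma$. When the scores are affine in an input that ranges over a box, backward propagation computes $P(g)$ exactly.

Threshold-Mass does not guarantee even $\rho=0$. Its Proposition 3.3 uses $c=(0,1)$ and the box $[-R,R]\times[-R-a,R-a]$, with $a>2R>0$. The returned plane is the tangent to the sigmoid $\sigma(s_2-s_1)$ at $-a$, which is exact on the diagonal $(z,z-a)$. On the other diagonal $(z,-z-a)$, strict convexity gives

$$P(g)=\sigma(-a)-2R\sigma'(-a)<\sigma(-a-2R)=V.$$

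Both diagonals have the same box, so the method cannot tell them apart.

### 3.2 REWRITING THE OBJECTIVE AROUND ITS MINIMUM

A single threshold, at $V$, divides the tokens into $H=\{j:c_j\ge V\}$ and $L=\{j:c_j<V\}$. The *anchor* $s^*$ has $s_j^*=\ell_j$ on $H$ and $s_j^*=u_j$ on $L$. Define

$$x_j=|s_j-s_j^*|,\qquad b_j=|c_j-V|\,e^{s_j^*},\qquad Z^+=Z(u).$$

Each displacement $x_j\in[0,w_j]$ is an affine function of $s_j$ on the box.

**Lemma 3.1** (Anchored form)**.** *On $\mathcal B$, we have $e^{-w}Z^+\le Z(s)\le Z^+$ and*

$$F(s)-V=\frac{N(x)}{Z(s)},\qquad N(x)=\sum_{j\in H}b_j(e^{x_j}-1)+\sum_{j\in L}b_j(1-e^{-x_j}).\tag{1}$$

### 3.3 CONSTRUCTING THE PLANE

Every term of $N$ is nonnegative and vanishes at the anchor. We replace the convex terms by their tangents at zero, the concave terms by their chords, and the denominator by its maximum. Write $\kappa(y)=(1-e^{-y})/y$, with $\kappa(0)=1$. The anchored plane is

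$$g^\circ(s)=V+\frac1{Z^+}\Big[\sum_{j\in H}b_jx_j+\sum_{j\in L}\kappa(w_j)\,b_jx_j\Big].\tag{2}$$

**Theorem 3.2** (Guarantee of the anchored plane)**.** *For every row with widths at most $w$ and every $s\in\mathcal B$,*

$$V+\rho_{\rm box}(w)\,\big(F(s)-V\big)\ \le\ g^\circ(s)\ \le\ F(s).\tag{3}$$

*Hence $g^\circ$ recovers the fraction $\rho_{\rm box}(w)$ on every reachable set. It can be computed in $O(K)$ operations, with elementary real functions at unit cost.*

The plane is also accurate to second order: $F-g^\circ\le2w^2(\max_jc_j-\min_jc_j)$ on the box. Appendix A.1 proves these statements.

### 3.4 COMBINING SEVERAL ROWS

Because (3) holds pointwise, it survives summation over rows and heads.

**Corollary 3.3** (Sums of rows)**.** *Let $\Phi(z)=f_0(z)+\sum_iF_i(s_i(z))$ on a compact input set. Assume that $f_0$ and the $s_i$ are continuous, and that each $s_i$ stays in a box with widths at most $w$. Let $P_0=\min f_0+\sum_iV_i$. Then*

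$$P_0+\rho_{\rm box}(w)(\min\Phi-P_0)\ \le\ \min_z\Big[f_0(z)+\sum_ig_i^\circ(s_i(z))\Big]\ \le\ \min\Phi.$$

## 4 WHY MORE CANDIDATES DO NOT HELP

The Threshold-Mass verifier keeps the better of two completed bounds, in its Equation (8). One could extend this selection to many planes, built with other slopes, reference points or groupings. We allow any list of planes chosen from the row, with no limit on the time spent choosing it.

A *diagonal* is a segment joining two opposite vertices of $\mathcal B$. It is the reachable set of scores that are affine in one scalar input, and $\mathcal B$ gives the exact range of every score on it.

**Theorem 4.1** (An exponential lower bound for lists)**.** *For all $w,\zeta>0$ there is $\theta>0$ such that, for every sufficiently large odd $K$, some row with $K$ tokens and widths at most $w$ has the following property. For every list of at most $e^{\theta K}$ planes, there is a diagonal with $\Gamma>0$ on which*

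1. *every listed plane satisfies $P(g)-V\le(\rho_{\rm box}(w)+\zeta)\,\Gamma$, and*
2. *some plane satisfies $P(g)-V=\Gamma$.*

The proof places the minimum at a random vertex with few raised scores. A plane chosen in advance is very unlikely to be much higher at this vertex than validity permits at its average. The average is a mixture of points at which $F$ is smaller by the factor $\rho_{\rm box}$.

The obstruction also appears on an absolute scale. The separation in Theorem A.8 of the Threshold-Mass paper has an additive gain that tends to zero. The next result finds the largest possible additive gain and shows that a list can miss almost all of it.

**Proposition 4.2** (The largest additive gain)**.** *If $c\in[0,1]^K$ and $\mathcal S$ contains the midpoint of $\mathcal B$, every plane satisfies $P(g)\le V+1/2$.*

*Conversely, for every $w>4$ there is $\theta>0$ such that, for all sufficiently large $K$, some row with $c\in\{0,1\}^K$ and widths at most $w$ has the following property. For every list of at most $e^{\theta K}$ planes, there is a diagonal on which every listed plane has $P(g)\le V+3/w$, while some plane has*

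$$P(g)\ge V+\frac12-\frac{1+3\log w}{w}.$$

Appendices A.2–A.5 prove both results.

## 5 USING FEEDBACK FROM PROPAGATION

Minimizing a plane also reveals where its minimum occurs. This is the information that slope optimization uses, since the minimizer is a supergradient of the completed bound with respect to the slope.

A *pass* submits a plane and receives a minimizer over $\mathcal S$, with ties broken arbitrarily. A *$T$-pass method* deterministically chooses each plane from $w$, the row and the earlier answers. It returns the largest completed bound. Let $\rho_T(w)$ be the supremum of the fractions that such a method can guarantee over all $K$, all rows with widths at most $w$, and all compact **convex** sets $\mathcal S\subseteq\mathcal B$.

Our method moves the tangent points in (2). For references $r=(r_j)_{j\in H}$, define

$$h_r(x)=\sum_{j\in H}b_j\big[e^{r_j}(1+x_j-r_j)-1\big]+\sum_{j\in L}\kappa(w_j)b_jx_j,\qquad g_r=V+\frac{h_r}{Z^+}.\tag{4}$$

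Since $h_r\le N$ and $N\ge0$, Lemma 3.1 shows that every $g_r$ is a plane. The choice $r=0$ gives $g^\circ$.

**Algorithm 1** Anchored planes with feedback

**Input:** A row with widths at most $w$ and a number of passes $T$.

1. Set $m=\lceil72(1+w)\rceil$ and $r^0=0$.
2. For $t=1,\dots,T$, submit $g_{r^{t-1}}$ and let $x^t$ be the displacement of the returned minimizer. With $\gamma_t=2/(m+t+1)$, set
$$r_j^t=r_j^{t-1}+\log\big(1+\gamma_t(x_j^t-r_j^{t-1})\big)\qquad(j\in H).$$

**Output:** The largest of the $T$ completed bounds.

**Theorem 5.1** (The limit of affine bounds and the cost of reaching it)**.** *For every $w>0$:*

1. *We have $\rho_1(w)=\rho_{\rm box}(w)$, and $\rho_T(w)\le\rho_{\rm all}(w)$ for all $T$. The upper bound holds even if $\mathcal S$ is known in advance.*
2. *If $T\ge182\,w(1+w)/\log(1+w)$, Algorithm 1 recovers the fraction $\rho_{\rm all}(w)$ on every convex reachable set. Each update takes $O(K)$ operations.*
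3. *For every $T\geq 1$,*
$$\rho_T(w)\le4\lceil w\rceil\,e^{-w}\cosh\!\Big(\frac w{2T}\Big)^{-T}.$$
*In particular, $\rho_T(w)<\rho_{\rm all}(w)$ when $w\ge100$ and $T\le w^2/(36\log w)$.*

*Thus the least $T$ with $\rho_T(w)=\rho_{\rm all}(w)$ is $\Theta(w^2/\log w)$ as $w\to\infty$. The values $\rho_T(w)$ are unchanged if the box must give the exact range of every score on $\mathcal S$.*

The pass count in part 2 does not depend on the number of tokens or the input dimension. By Theorem 4.1, a list without feedback needs $e^{\Omega(K)}$ planes for the same guarantee. Convexity is essential: on arbitrary compact sets, even the best plane guarantees only $\rho_{\rm box}$ (Appendix A.4). Appendix B proves Theorem 5.1.

## 6 LIMITATIONS

These are worst-case results in real arithmetic, and we report no experiments. Threshold-Mass may be stronger than the anchored plane on a particular row. A verifier can keep both completed bounds.

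The guarantees assume fixed coefficients and exact minimization over $\mathcal S$. With bilinear scores or earlier nonlinear layers, propagation incurs a further loss that we do not bound. The impossibility results concern planes valid on the whole box, and do not cover branching.

The pass lower bound is for deterministic methods. It uses rows whose length is exponential in $T$, and it matches the upper bound only for large widths. The constants $182$ and $36$ are not optimized.

## 7 CONCLUSION

For fixed coefficients and exact propagation, an affine attention bound can keep score dependence without ever losing to the exact constant. The anchored plane does so in linear time, and its worst-case fraction of the available gain is optimal among subexponential lists chosen from the row. On convex reachable sets, feedback reaches the limit of all affine bounds in a number of passes that depends only on the score width. Guarantees beyond that limit require something other than planes valid on the whole box.

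## REFERENCES

Anonymous. Threshold-Mass CROWN: Bounding attention for transformer verification. Submission to ICLR 2027, 2026.

M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

M. Ataei. Conic programming for transformer certification. arXiv:2612.50919, 2027.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7, 1973.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

P. Hansen, M. V. Poggi de Aragão, and C. C. Ribeiro. Hyperbolic 0–1 programming and query optimization in information retrieval. *Mathematical Programming*, 52, 1991.

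R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44, 2015.

Z. Lyu, M. Guo, T. Wu, G. Xu, K. Zhang, and D. Lin. Towards evaluating and training verifiably robust neural networks. In *CVPR*, 2021.

N. Rezazadeh and A. G. Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

D. Wei, H. Wu, M. Wu, P.-Y. Chen, C. Barrett, and E. Farchi. Convex bounds on the softmax function with applications to robustness verification. In *AISTATS*, 2023.

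K. Xu, H. Zhang, S. Wang, Y. Wang, S. Jana, X. Lin, and C.-J. Hsieh. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. In *ICLR*, 2021.

H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L. Daniel. Efficient neural network robustness certification with general activation functions. In *NeurIPS*, 2018.

Y. Zhang, L. Shen, S. Guo, and S. Ji. GaLileo: General linear relaxation framework for tightening robustness certification of transformers. In *AAAI*, 2024.

## A PROOFS FOR PLANES CHOSEN FROM THE BOX

We first establish the anchored guarantee. We then introduce a test row and a probabilistic lemma, and use them for the lower bounds. Two elementary facts recur: $\partial F/\partial s_j=p_j(c_j-F)$, and $\kappa(y)=\int_0^1e^{-\tau y}\,d\tau$ is decreasing.

### A.1 PROOF OF THE ANCHORED GUARANTEE

*Proof of Lemma 3.1.* The bounds on $Z$ follow from $u_j-w\le s_j\le u_j$. The function

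$$Z(s)\big(F(s)-V\big)=\sum_j(c_j-V)e^{s_j}$$

has minimum zero on $\mathcal B$. Each summand is minimized at $s_j^*$, so the sum vanishes at $s^*$. Subtracting its value at $s^*$ term by term gives $N(x)$. □

*Proof of Theorem 3.2.* For $0\le x_j\le w_j\le w$, convexity and concavity give

$$\frac{w}{e^w-1}(e^{x_j}-1)\le x_j\le e^{x_j}-1,\qquad \kappa(w)(1-e^{-x_j})\le\kappa(w_j)x_j\le1-e^{-x_j}.$$

Also $\kappa(w)>w/(e^w-1)$, because their ratio is $\big(\sinh(w/2)/(w/2)\big)^2$. The bracket in (2) therefore lies between $\frac{w}{e^w-1}N$ and $N$. By Lemma 3.1, $N/Z^+$ lies between $e^{-w}(F-V)$ and $F-V$. This proves (3). Minimizing over $\mathcal S$ gives the recovered fraction.

**Computing the plane.** Once $V$ is known, (2) takes $O(K)$ operations. To find $V$, note that

$$D(\mu)=\sum_j\min\{(c_j-\mu)e^{\ell_j},\,(c_j-\mu)e^{u_j}\}=\min_{s\in\mathcal B}Z(s)\big(F(s)-\mu\big)$$

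has the sign of $V-\mu$. Evaluate $D$ at the median $\mu$ of the coefficients not yet assigned an endpoint. If $\mu\le V$, assign the upper endpoint to those with $c_j\le\mu$. Otherwise assign the lower endpoint to those with $c_j\ge\mu$.

The assigned endpoints minimize their summands at $V$ and at every later test value. Assigned tokens can therefore be stored in two running sums. Each round removes at least half of the remaining tokens and takes time linear in their number, using linear-time median selection (Blum et al., 1973). The resulting vertex minimizes every summand at $\mu=V$, so $F$ equals $V$ there. □

For the second-order estimate, put $C=\max_jc_j-\min_jc_j$. Then $\|\nabla F\|_1\le C$, so $F-V\le wC$. Moreover, $\rho_{\rm box}=e^{-2w}/\kappa(w)\ge1-2w$. Hence (3) gives $F-g^\circ\le2w^2C$.

*Proof of Corollary 3.3.* Since $f_0-\min f_0\ge0$ and $\rho_{\rm box}\le1$, Equation (3) gives

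$$f_0+\sum_ig_i^\circ-P_0=(f_0-\min f_0)+\sum_i(g_i^\circ-V_i)\ge\rho_{\rm box}(w)(\Phi-P_0).$$

Also $f_0+\sum_ig_i^\circ\le\Phi$. Minimize both inequalities over the input. □

### A.2 A TEST ROW

The lower bounds for lists and for passes use the same row. One group of tokens controls the numerator of $F$, and a second controls its denominator. Fix $n\ge1$ and $0<\varepsilon\le e^{-w}/4$, and let $x,\xi\in[0,w]^n$.

| Tokens | Number | Coefficient | Score |
|---|---|---|---|
| Signal | $n$ | $1$ | $\log(\varepsilon/n)+x_j$ |
| Neutral | $n$ | $0$ | $\log(1/n)+\xi_j$ |
| Fixed | $1$ | $-1$ | $\log\varepsilon$ |

Writing $\langle e^x\rangle=\frac1n\sum_je^{x_j}$, we have

$$F(x,\xi)=\frac{\varepsilon(\langle e^x\rangle-1)}{Z},\qquad Z=\langle e^\xi\rangle+\varepsilon(\langle e^x\rangle+1).$$

Thus $V=0$ and $0\le F\le1/4$, and

$$1\le\langle e^\xi\rangle\le Z\le\langle e^\xi\rangle+\tfrac12\le\tfrac32e^w.\tag{5}$$

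Substituting into $\partial F/\partial s_j=p_j(c_j-F)$ gives

$$\frac{\varepsilon e^{-w}}{2n}\le\frac{\partial F}{\partial x_j}\le\frac{\varepsilon e^w}{n},\qquad\Big|\frac{\partial F}{\partial\xi_j}\Big|\le\frac{e^w}{n}F.\tag{6}$$

In particular, every partial derivative has magnitude at most $e^w/(2n)$.

### A.3 A FIXED PLANE AT A RANDOM VERTEX

A plane may have arbitrarily large slopes, so we cannot apply a concentration inequality to it directly. We condition instead on the event that it is large, and show that this barely moves the mean of the vertex.

**Lemma A.1** (Upper tail of a plane)**.** *Let $f:[0,w]^d\to\mathbb R$ satisfy $|f(y)-f(y')|\le(\Lambda/d)\|y-y'\|_1$. Let $Y\in\{0,w\}^d$ have independent coordinates. Let $X$ be any random point of $[0,w]^d$ with $\mathbb EX=\mathbb EY$. For every affine $g\le f$ and every $\nu>0$,*

$$\Pr\big[g(Y)>\mathbb Ef(X)+\Lambda w\nu\big]\le e^{-2d\nu^2}.$$

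*Proof.* Suppose the event $E$ has larger probability. Put $\bar y=\mathbb EY$ and $\hat y=\mathbb E[Y\mid E]$.

The conditional law of $Y$ has relative entropy $\log(1/\Pr E)$ with respect to the original law. Because the original law is a product, this is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives

$$2\sum_j\Big(\frac{\hat y_j-\bar y_j}{w}\Big)^2\le\log\frac1{\Pr E}<2d\nu^2.$$

By Cauchy–Schwarz, $\|\hat y-\bar y\|_1\le dw\nu$.

We now adjust $X$ to have mean $\hat y$. If $\hat y_j>\bar y_j$, set $X_j'=X_j+\frac{\hat y_j-\bar y_j}{w-\bar y_j}(w-X_j)$. If $\hat y_j<\bar y_j$, set $X_j'=(\hat y_j/\bar y_j)X_j$. Otherwise keep $X_j$. Then $X'$ lies in the cube, $\mathbb EX'=\hat y$, and $\mathbb E\|X'-X\|_1=\|\hat y-\bar y\|_1$. Hence

$$g(\hat y)=\mathbb Eg(X')\le\mathbb Ef(X')\le\mathbb Ef(X)+\Lambda w\nu.$$

But $g(\hat y)=\mathbb E[g(Y)\mid E]$ exceeds the right side, a contradiction. □

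### A.4 PROOF OF THE LOWER BOUND FOR LISTS

We find a vertex at which all listed planes are low. We then build a plane showing that this vertex minimizes $F$ on its diagonal.

*Proof of Theorem 4.1.* Use the test row, so $K=2n+1$. Draw $Y$ by setting each signal coordinate to $w$ with probability $\varepsilon^2$, and each neutral coordinate to $w$ with probability $\varepsilon$. The draws are independent, and all other coordinates are zero. As $n\to\infty$, the law of large numbers shows that $F(Y)$ converges in probability to

$$F_0=\frac{\varepsilon^3(e^w-1)}{1+\varepsilon(e^w-1)+\varepsilon\big(2+\varepsilon^2(e^w-1)\big)}.$$

**Choosing the vertex.** Let $X=(\varepsilon w\mathbf 1,w\mathbf 1)$ with probability $\varepsilon$, and $X=0$ otherwise. Then $\mathbb EX=\mathbb EY$, and (5) gives

$$\mathbb EF(X)\le U:=\varepsilon^2(e^{\varepsilon w}-1)e^{-w}.$$

As $\varepsilon\to0$, we have $U/F_0\to\rho_{\rm box}(w)$. Fix $\varepsilon\le e^{-w}/4$ with $\varepsilon^2<e^{-3w}/5$ and $U<(\rho_{\rm box}+\zeta)F_0$. Then fix $\nu>0$ with

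$$U':=U+we^w\nu<(\rho_{\rm box}+\zeta)F_0,$$

and put $\theta=\nu^2$. None of these choices depends on $n$.

Apply Lemma A.1 with $d=2n$ and $\Lambda=e^w$. The probability that some listed plane exceeds $U'$ at $Y$ is at most $e^{\nu^2(2n+1)-4n\nu^2}$, which tends to zero. So for all large $n$, uniformly over lists, there is a vertex $y$ such that

$$g(y)\le U'<(\rho_{\rm box}+\zeta)F(y)\quad\text{for every listed }g,\tag{7}$$

and the set $J$ of its raised signal coordinates has density $\delta=|J|/n\le e^{-3w}/5$. Let $\mathcal S$ be the diagonal through $y$.

**An exact plane.** For a point of the box, let $d_j$ and $d_j'$ be the distances of its signal and neutral coordinates from those of $y$. Travel from $y$ to this point by moving the neutral coordinates first. During that stage, $F\le\varepsilon\delta e^w$. Then move the signal coordinates, which increase outside $J$ and decrease in $J$. Integrating (6) shows that $F$ is at least

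$$g_y=F(y)+\frac\varepsilon n\Big[\frac{e^{-w}}2\sum_{j\notin J}d_j-e^w\sum_{j\in J}d_j-\delta e^{2w}\sum_jd_j'\Big].$$

Distances from a vertex are affine on the box, so $g_y$ is a plane. On $\mathcal S$, all the distances equal a common value $\tau\ge0$. Therefore

$$g_y-F(y)=\varepsilon\tau\Big[\tfrac12e^{-w}-\delta\big(\tfrac12e^{-w}+e^w+e^{2w}\big)\Big]\ge0,$$

using $\delta\le e^{-3w}/5$. It follows that $P(g_y)=F(y)=\min_{\mathcal S}F=\Gamma>0$. This proves the second claim. The first follows from (7) and $P(g)\le g(y)$. □

**Nonconvex reachable sets.** In the same row, let $\mathcal S$ consist of all vertices $y$ with $U'<(\rho_{\rm box}+\zeta)F(y)$. Applying (7) to a list with one member shows that *every* plane has $P(g)\le U'<(\rho_{\rm box}+\zeta)\Gamma$. This proves the remark after Theorem 5.1.

### A.5 PROOF OF THE ADDITIVE BOUND

*Proof of Proposition 4.2.* The midpoint is the average of $s^*$ and the opposite vertex. Any plane is at most $V$ at the first and at most $1$ at the second. Its value at the midpoint is thus at most $(V+1)/2\le V+1/2$.

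For the converse, take $n=K-1$ tokens with coefficient $1$ and scores $x_j-\log n$, where $x_j\in[0,w]$. Add one token with coefficient $0$ and fixed score $\log w$. Then

$$F=\frac{\langle e^x\rangle}{\langle e^x\rangle+w},\qquad V=\frac1{1+w},\qquad 0\le\frac{\partial F}{\partial x_j}\le\frac{e^w}n.$$

Raise each coordinate of $Y$ independently with probability $2/w$. Let $X=w\mathbf 1$ with probability $2/w$, and $X=0$ otherwise. Then $\mathbb EF(X)\le V+2/w$.

Apply Lemma A.1 with $d=n$, $\Lambda=e^w$ and $\nu=e^{-w}/w^2$, and put $\theta=\nu^2$. For large $n$, a union bound and the law of large numbers give a vertex $y$ at which every listed plane is at most $V+3/w$, and whose set $J$ of raised coordinates has density in $[1/w,1/2]$. Let $\mathcal S$ be the diagonal through $y$.

Let $a(x)\in[0,w]$ be the average of two numbers: the mean of $x$ over $J$ and its mean over the complement. Both sets have density at least $1/w$. Jensen's inequality on the set with the larger mean gives $\langle e^x\rangle\ge e^{a(x)}/w$. Hence

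$$F\ge\sigma\big(a(x)-2\log w\big)\ge\frac{a(x)-3\log w}{w}.$$

For the last inequality, the right side is nonpositive when $a(x)\le3\log w$. Otherwise the sigmoid is at least $1-1/w$, while the right side is at most $1-3(\log w)/w$.

The right side is therefore a plane. On $\mathcal S$ we have $a(x)=w/2$, so its completed bound is $1/2-3(\log w)/w$. Finally, $V\le1/w$. □

## B PROOFS FOR PLANES CHOSEN WITH FEEDBACK

The first three subsections prove the three parts of Theorem 5.1. The last shows that exact score ranges do not change the answer.

### B.1 THE LIMIT OF ALL PLANES

Theorems 3.2 and 4.1 give $\rho_1=\rho_{\rm box}$, since diagonals are convex.

For the upper bound, take three tokens with coefficients $(0,-1,1)$ and scores $(\xi,\ \log\varepsilon-x,\ \log\varepsilon)$, where $x,\xi\in[0,w]$. Then $V=0$ and

$$F(x,\xi)=\frac{\varepsilon(1-e^{-x})}{e^\xi+\varepsilon(1+e^{-x})}.$$

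Let $\mathcal S=\{(\tau w,\tau w)\}$ with $0<\tau<1$. Every plane satisfies

$$P(g)\le(1-\tau)F(0,0)+\tau F(w,w)\le\tau\varepsilon(1-e^{-w})e^{-w}.$$

As $\tau\to0$, we have $\Gamma\sim\tau\varepsilon w/(1+2\varepsilon)$. Letting $\tau\to0$ and then $\varepsilon\to0$ shows that no fraction above $\rho_{\rm all}(w)$ can be guaranteed. □

### B.2 ANALYSIS OF THE UPDATE

The logarithm in the update turns an average of completed bounds into an exact expression in the final references. We then show that these references are close to an average of the minimizers, which is reachable by convexity.

**Weights.** Put $W_t=(m+t)(m+t+1)$. Then $1-\gamma_t=W_{t-1}/W_t$ and $W_t\gamma_t^2\le4$. The weights

$$\alpha_0=W_0/W_T,\qquad\alpha_t=\gamma_tW_t/W_T\quad(1\le t\le T)$$

sum to one. Define $z^0=0$ and $z^t=(1-\gamma_t)z^{t-1}+\gamma_tx^t$, so that $z^T=\sum_{t\ge1}\alpha_tx^t$. By convexity of $\mathcal S$, the vector $\bar x=z^T/(1-\alpha_0)$ is the displacement of some $\bar s\in\mathcal S$.

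**The references stay in range.** Fix $j\in H$ and omit its subscript. Write $d_t=x^t-r^{t-1}$. We claim that $0\le r^t\le z^t\le w$ for all $t$.

Assume this for $t-1$. The choice of $m$ gives $\gamma_t\le1/2$ and $\gamma_tw\le1/2$, so $|\gamma_td_t|\le1/2$ and the logarithm is defined. The inequality $\log(1+v)\le v$ gives $r^t\le z^t$. The inequality $\log(1-v)\ge-2v$ on $[0,1/2]$ gives $r^t\ge(1-2\gamma_t)r^{t-1}\ge0$. This proves the claim.

**An exact identity.** Exponentiating the update gives

$$e^{r^t}-1=(1-\gamma_t)(e^{r^{t-1}}-1)+\gamma_t\big[e^{r^{t-1}}(1+x^t-r^{t-1})-1\big].$$

The bracket is this token's term in $h_{r^{t-1}}(x^t)$, before multiplication by $b_j$. Unroll the recursion and sum over tokens. Since a maximum is at least a weighted average,

$$\max_th_{r^{t-1}}(x^t)\ \ge\ \sum_{t=1}^T\frac{\alpha_t\,h_{r^{t-1}}(x^t)}{1-\alpha_0}=\sum_{j\in H}b_j\frac{e^{r_j^T}-1}{1-\alpha_0}+\sum_{j\in L}\kappa(w_j)b_j\bar x_j.\tag{8}$$

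**The references track the average.** Again fix $j\in H$, and put $\Delta_t=z^t-r^t$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we have $\Delta_t\le(1-\gamma_t)\Delta_{t-1}+\gamma_t^2d_t^2$. Hence

$$W_T\Delta_T\le\sum_{t=1}^TW_t\gamma_t^2d_t^2.\tag{9}$$

We bound this sum in two ways. First, $d_t^2\le w^2$ and $W_T\ge T^2$ give $\Delta_T\le4w^2/T$.

Second, $d_t^2\le w(x^t+z^{t-1})$. The sequence $Q_t=W_tz^t$ is nondecreasing, with increments $W_t\gamma_tx^t$. Also $\gamma_t\le2/m$ and $\sum_{t\ge1}1/W_{t-1}=1/m$. The right side of (9) is therefore at most

$$\frac{2w}m\,Q_T+4w\sum_{t=1}^T\frac{Q_{t-1}}{W_{t-1}}\le\frac{6w}m\,Q_T.$$

Thus $\Delta_T\le(6w/m)z^T$. Together, the two estimates give

$$r^T\ge\Big(1-\frac{6w}m\Big)(1-\alpha_0)\,\bar x,\qquad0\le\bar x-r^T\le\alpha_0w+\frac{4w^2}T.$$

Now $e^r-1=re^r\kappa(r)$, and $\kappa$ is decreasing. Consequently,

$$\frac{e^{r^T}-1}{1-\alpha_0}\ge\Big(1-\frac{6w}m\Big)\exp\Big(-\alpha_0w-\frac{4w^2}T\Big)(e^{\bar x}-1).\tag{10}$$

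**Checking the constants.** Put $\lambda=\log(1+w)$, so $w/(1+w)\le\lambda\le w$. Assume $T\ge182\,w(1+w)/\lambda$. The three losses in (10) are bounded as follows.

- We have $6w/m\le\min\{1,\lambda\}/12$, so $1-6w/m\ge e^{-\lambda/6}$.
- We have $4w^2/T\le\lambda/6$.
- Since $m+1\le74(1+w)$, we have $\alpha_0w\le(m+1)^2w/T^2\le(74/182)^2\lambda^2/w\le\lambda/6$.

The factor multiplying $e^{\bar x}-1$ in (10) is thus at least $(1+w)^{-1/2}$. This is at least $\kappa(w)$, because

$$\frac1{\kappa(w)}=\frac w2+\frac w2\coth\frac w2\ge1+\frac w2\ge\sqrt{1+w}.$$

For $j\in L$, we also have $\kappa(w_j)\bar x_j\ge\kappa(w)(1-e^{-\bar x_j})$. So the right side of (8) is at least $\kappa(w)N(\bar x)$. By Lemma 3.1,

$$\max_tP(g_{r^{t-1}})-V\ge\frac{\kappa(w)N(\bar x)}{Z^+}\ge\kappa(w)e^{-w}\big(F(\bar s)-V\big)\ge\rho_{\rm all}(w)\,\Gamma.\qquad\square$$

### B.3 THE LOWER BOUND ON PASSES

We construct the reachable set while the method runs. Each new point gives the same value as one fixed center under every plane submitted so far. The points also vary almost independently across tokens, which keeps $F$ large on their convex hull.

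Use the test row with $\varepsilon=e^{-w}/4$. Put $k=\lceil w\rceil$, and let $n$ be a large multiple of $k$. All reachable points will have $\xi=\bar\xi:=(w/k)\mathbf 1$. The center is $\bar y=(\frac w2\mathbf 1,\bar\xi)$.

**Every plane is low at the center.** Divide the neutral tokens into $k$ equal blocks. The center is the average of $k$ points, each with $x=\frac w2\mathbf 1$, one block at $w$, and the other blocks at zero. At each of these points, $Z\ge e^w/k$. Hence every plane satisfies

$$g(\bar y)\le\varepsilon ke^{-w}(e^{w/2}-1).\tag{11}$$

**Answering a pass.** Suppose $g_1,\dots,g_t$ have been submitted and $x^1,\dots,x^{t-1}$ have been constructed. Partition the signal coordinates into at most $2^{t-1}$ cells, according to which of $x_j^1,\dots,x_j^{t-1}$ equal $w$. Consider the polytope of all $x\in[0,w]^n$ such that

- $g_i(x,\bar\xi)=g_i(\bar y)$ for every $i\le t$, and
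- $x$ has mean $w/2$ on every nonempty cell.

It contains $\frac w2\mathbf 1$. Let $x^t$ be an extreme point, and put $y^t=(x^t,\bar\xi)$. Answer the pass with a point among $y^1,\dots,y^t$ that minimizes $g_t$.

After $T$ passes, set $\mathcal S=\operatorname{conv}\{y^1,\dots,y^T\}$. Every later point ties with $y^t$ under $g_t$. Each answer was therefore a true minimizer over $\mathcal S$, and

$$P(g_t)\le g_t(y^t)=g_t(\bar y).\tag{12}$$

**The objective is large on $\mathcal S$.** The polytope at pass $t$ has at most $t+2^{t-1}\le2^T$ equality constraints. Its extreme point thus has at most $2^T$ coordinates strictly between $0$ and $w$. A cell of size $q$ then contains at least $q/2-2^T$ coordinates equal to $w$, and at least $q/2-2^T$ equal to zero.

By induction, each pattern $\omega\in\{0,1\}^T$ of the indicators $\mathbf 1[x_j^t=w]$ occurs at no fewer than $n2^{-T}-2^{T+1}$ coordinates. For a convex combination $x=\sum_t\lambda_tx^t$ and $n>2^{2T+1}$, it follows that

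$$\langle e^x\rangle\ge\Big(1-\frac{2^{2T+1}}n\Big)\prod_{t=1}^T\frac{1+e^{\lambda_tw}}2\ge\Big(1-\frac{2^{2T+1}}n\Big)e^{w/2}C,\qquad C=\cosh\Big(\frac w{2T}\Big)^T.$$

The second inequality uses convexity of $\log(1+e^v)$, which makes equal weights the minimizing choice.

On $\mathcal S$, Equation (5) gives $Z\le e+1/2<4$. Since $C\ge1$, we have $Ce^{w/2}-1\ge C(e^{w/2}-1)>0$. For sufficiently large $n$, therefore,

$$\Gamma\ge\varepsilon C(e^{w/2}-1)/4.$$

Comparing this with (11) and (12) proves $\rho_T(w)\le4ke^{-w}/C$.

**Comparing with the limit.** Let $w\ge100$ and $T=\lfloor w^2/(36\log w)\rfloor$. Then $T\ge w/2$. The inequality $\log\cosh v\ge v^2/3$ on $[0,1]$ gives $\log C\ge w^2/(12T)\ge3\log w$. Hence

$$\rho_T(w)\le4(w+1)w^{-3}e^{-w}<\rho_{\rm all}(w).$$

Smaller $T$ are covered because $\rho_T$ is nondecreasing in $T$. □

### B.4 EXACT SCORE RANGES DO NOT HELP

The sets in Appendices B.1 and B.3 do not attain every endpoint of the box. Two extra tokens remove this slack at an arbitrarily small cost.

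Take any row, and subtract $V$ from its coefficients so that $V=0$. Write $A(s)=\sum_jc_je^{s_j}$, which is nonnegative on $\mathcal B$. Fix $\zeta>0$, and put

$$\mu=\zeta Z(\ell)/2,\qquad M=\sum_j|c_j|e^{u_j}.$$

Add a token with coefficient $2M/\mu$ and score $\log\mu+z$, where $z\in[0,w]$. Add another with coefficient $-2M/\mu$ and fixed score $\log\mu$. The new objective is

$$F'(s,z)=\frac{A(s)+2M(e^z-1)}{Z(s)+\mu(e^z+1)},$$

and its box minimum is zero. Given a convex $\mathcal S\subseteq\mathcal B$, define

$$\mathcal S'=\operatorname{conv}\big((\mathcal S\times\{0\})\cup(\mathcal B\times\{w\})\big).$$

The new box gives the exact range of every score on $\mathcal S'$.

**The gain is nearly preserved.** Every $(s,z)\in\mathcal S'$ satisfies $\|s-s^0\|_\infty\le z$ for some $s^0\in\mathcal S$. Thus $A(s)\ge A(s^0)-M(e^z-1)$. Since $M\ge A(s^0)$, the numerator of $F'$ is at least $e^zA(s^0)$. Its denominator is at most $e^z(1+\zeta)Z(s^0)$. The new available gain is therefore at least $\Gamma/(1+\zeta)$.

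**Passes can be simulated.** Since $F'(s,0)\le F(s)$, each plane $g'$ for the new row restricts to a plane $g=g'(\cdot,0)$ for the old row. Moreover, $\min_{\mathcal S}g\ge\min_{\mathcal S'}g'$. One pass on $\mathcal S$ yields a minimizer of $g'$ on $\mathcal S'$: compare its answer with the explicit minimizer on $\mathcal B\times\{w\}$.

A $T$-pass method that guarantees $\rho\ge0$ when the ranges are exact thus yields one that guarantees $\rho/(1+\zeta)$ in general. Letting $\zeta\to0$ completes the proof of Theorem 5.1. □
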